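\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ls}{\lesssim}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Multi-Armed Bandits with Interference of Unknown Decay}
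\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cluster randomization turns a large population into a thin regret tail, provided that the clusters are sized to the reach of the interference. That reach is rarely known. We study this issue in the adversarial model of Jia, Frazier and Kallus, whose high probability regret bound is tuned to a known decay function $\psi$. We give a policy that is not told $\psi$, with a high probability bound that holds for every $\psi$. Without any tuning, it improves their tuned bounds for no interference, for bounded-range interference, and for power-law decay with exponent above one. We also prove that adapting to $\psi$ has a price, which can be polynomial, and that our policies pay essentially no more than this price. Precisely, on a square grid with a fixed number of arms, the worst-case $(1-\delta)$-quantile of the regret of \emph{any} policy is matched by one member of our one-parameter family, for all $\psi$ simultaneously, up to a factor $O((\log\log\frac1\delta)^2)$.
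\end{abstract}

\section{Introduction}
An A/B test on a marketplace seldom leaves its control group untouched. If a delivery platform raises courier pay in one district, couriers leave the adjacent districts, and waiting times there go up. The usual defense against such \emph{interference} is to give the same treatment to whole regions.

\citet{jia2025} studied the cumulative reward of such experiments through the problem of \emph{Multi-Armed Bandits with Interference} (MABI). There are $N$ units in the plane, $k$ arms and $T$ rounds. An adversary chooses the rewards, and treatments at distance at least $r$ from a unit can move its reward by at most $\psi(r)$. A \emph{switchback} policy, which gives all units the same arm, can guarantee regret $O(\sqrt{kT\log(k/\delta)})$ with probability $1-\delta$. The main theorem of \citet{jia2025} is a bound for a cluster-randomized policy in which the dependence on $\delta$ fades as $N$ grows.

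To use that theorem, one chooses the cluster size and an exposure radius from $\psi$. But $\psi$ describes counterfactual rewards, and an experimenter can usually only guess it. Clusters that are too large waste the population, and clusters that are too small can lose a constant amount in every round. This paper determines what can be guaranteed when $\psi$ is unknown.

\subsection{Our Contributions}
Write $H=kT\log(k/\delta)$. Let $\alpha(\ell)=\min\{1,\ell^2/N\}$, and let $\bar\psi(\ell)$ be the average of $\psi$ over $[0,\ell]$. Our results involve two rates, each a minimum over a cluster side $\ell$:
\[
\Phi=\min_\ell\Big\{T\bar\psi(\ell)+\sqrt{H\alpha(\ell)}\Big\},\qquad
\Gamma=\min_\ell\Big\{T\psi(\ell)+\frac HB\,\alpha(\ell)\Big\}.
\]
Here $B$ is the regret that we are willing to accept when there is no interference.
\begin{enumerate}
\item {\bf A High Probability Bound for All $\psi$ at Once.} For each $B\ge\sqrt{T\log k}+\sqrt{H/N}$ we construct a policy $\pi_B$ that does not depend on $\psi$. For every $\psi$, its regret is
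\[O\big(B+\Phi+\Gamma\log^2(e+\Gamma/B)\big)\quad\text{with probability }1-\delta;\]
see Theorem~\ref{thm:main}. The bounding box assumption of \citet{jia2025} is not needed.
\item {\bf Better Rates Without Tuning.} With the smallest $B$, this one policy improves the three tuned corollaries of \citet{jia2025}, the third for exponents above one; see Corollary~\ref{cor:three}. For interference of range $\kappa$, their excess term $\sqrt T\cdot\kappa\sqrt{H/N}$ becomes $\sqrt T\cdot(\kappa\sqrt{H/N})^{1/2}$, although our policy does not know $\kappa$. The same policy keeps a $\sqrt T$ rate when the interference does not decay at all.
\item {\bf The Price of Adaptation.}
\begin{enumerate}
\item {\bf Lower Bound.} For fixed $k$, a policy whose guarantee without interference is $B$ must suffer $\Omega(\min\{T,B+\Phi+\Gamma\})$ under every $\psi$; see Theorem~\ref{thm:lb}. Thus $\Phi$ is the cost of interference, and $\Gamma$ is the cost of not knowing its decay.
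\item {\bf Optimality.} It follows that every policy is matched by some $\pi_B$, for all $\psi$ simultaneously, up to a factor $O(\sqrt k+(\log\log\frac1\delta)^2)$; see Corollary~\ref{cor:complete}.
\end{enumerate}
\end{enumerate}
We do not close this last factor. The lower bounds are for the square grid. Like the policy of \citet{jia2025}, ours is given $T$ and $\delta$. We have not optimized constants.

\subsection{Related Work}
The decay model is due to \citet{leung2022}, who derived rate-optimal cluster sizes for estimation in a single period. Random clusterings are used by \citet{ugander2023} and \citet{jia2025}. Running a fine and a coarse design side by side, in order to detect interference, was proposed by \citet{saveski2017}. The closest work to ours is \citet{jia2025}, and we know of no later publication that improves its high probability bound. All our comparisons refer to its arXiv version.

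Other work on bandits with interference asks different questions. \citet{agarwal2024}, \citet{jamshidi2026} and \citet{gleich2026} treat stochastic rewards on a possibly unknown network and compete with the best assignment. Among them, \citet{jamshidi2026} prove a Pareto optimality result for an unknown graph. \citet{wang2025} trade regret against inference under adversarial rewards.

Our lower bound belongs to a line of results on the cost of adaptation in bandits. \citet{lattimore2015} showed that regret $B$ against one arm forces regret of order $kT/B$ against another. \citet{locatelli2018} and \citet{hadiji2019} found a similar trade-off for unknown smoothness. Our Lemma~\ref{lem:bonus} is a spatial version of the clipped Gaussian construction of \citet{gerchinovitz2016}.

Our base learners combine EXP4 \citep{auer2002} with implicit exploration \citep{kocak2014,neu2015}, which \citet{jia2025} brought to MABI. That several observations per round reduce the dependence on $k$ is known from \citet{seldin2013}. The outer structure of our policy follows adversarial regret balancing \citep{pacchiano2022}: run several learners with balanced weights, let each compete with those above it, and restart when a test fails. That method follows one learner per round, and its bound contains a term $\sqrt{T\log(1/\delta)}$ whatever the value of $N$. This is the term that cluster randomization is meant to remove. Our policy instead runs all scales at the same time in different places, which calls for a new design, a new test and a new concentration argument.

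\section{Formulation and Assumptions}
Let $U\subset\mathbb R^2$ be a known set of $N$ units, and let $k\ge2$. An \emph{instance} consists of functions $Y_{ut}:[k]^U\to[0,1]$ for $u\in U$ and $t\in[T]$, fixed in advance and hidden from the learner. For $\delta\in(0,\frac12]$ we write
\[\Lambda=\log(1/\delta),\qquad L=\log(k/\delta),\qquad H=kTL .\]
The symbols $\ls$, $\gtrsim$ and $O(\cdot)$ hide absolute constants unless we say otherwise, and $\clip$ is the projection onto $[0,1]$.

\subsection{Policy}
In round $t$, a \emph{policy} uses its past observations and private randomness to choose $Z_t=(Z_{ut})_{u\in U}\in[k]^U$. It then sees $Y_{ut}(Z_t)$ for all $u$.

\begin{definition}[Regret]
With $a\one$ denoting the assignment of arm $a$ to all units, the regret is the random variable
\[\Reg=\max_{a\in[k]}\ \sum_{t=1}^T\frac1N\sum_{u\in U}\big(Y_{ut}(a\one)-Y_{ut}(Z_t)\big).\]
\end{definition}

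\subsection{Spatial Interference}
Let $d$ be the sup-norm distance and $\mathcal B(u,r)=\{v\in U:d(u,v)<r\}$.

\begin{assumption}[Separation]\label{ass:sep}
Distinct units satisfy $d(u,v)\ge1$.
\end{assumption}

\begin{definition}[Decaying Interference Property; \citealp{leung2022,jia2025}]
A \emph{decay function} is a non-increasing $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$. An instance has the $\psi$-DIP if $|Y_{ut}(z)-Y_{ut}(z')|\le\psi(r)$ whenever $z$ and $z'$ agree on $\mathcal B(u,r)$.
\end{definition}
The function $\psi_0(r)=\one(r=0)$ means no interference, and $\psi\equiv1$ allows every instance.

\begin{definition}[Value at Risk]
The value at risk (VaR) $V_\delta(\pi,\psi)$ of a policy $\pi$ is the least $v$ such that $\PP[\Reg>v]\le\delta$ on every instance with the $\psi$-DIP.
\end{definition}
By averaging, the same tail bound holds for random instances that have the $\psi$-DIP almost surely. Also, $V_\delta(\pi,\psi_0)\le V_\delta(\pi,\psi)\le T$.

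\begin{definition}[Two Rates]
For $\ell\in\{1,2,\dots\}$, let $\bar\psi(\ell)=\frac1\ell\int_0^\ell\psi(r)\,dr$ and $\alpha(\ell)=\min\{1,\ell^2/N\}$. The value $\ell=\infty$ stands for a single cluster, with the conventions $\psi(\infty)=\bar\psi(\infty)=0$ and $\alpha(\infty)=1$. With minima over $\ell\in\{1,2,\dots\}\cup\{\infty\}$, define
\[\Phi_\psi(h)=\min_\ell\big\{T\bar\psi(\ell)+\sqrt{h\alpha(\ell)}\big\},\qquad
\Gamma_\psi(h)=\min_\ell\big\{T\psi(\ell)+h\alpha(\ell)\big\}.\]
\end{definition}
Note that $\bar\psi$ is non-increasing and $\psi\le\bar\psi$. The two play different roles. \emph{Playing} clusters of side $\ell$ costs about $\bar\psi(\ell)$ per round, because units near a boundary count toward the reward. \emph{Measuring} at side $\ell$ has bias only about $\psi(\ell)$, because those units can be ignored.

\section{Lower Bound on the Value at Risk}\label{sec:lb}
In this section $U=[n]^2$, so $N=n^2$. Distances are integers, and replacing $\psi(r)$ by $\psi(\lceil r\rceil)$ does not change the set of instances. We assume that this replacement has been made, so that $\bar\psi(w)=\frac1w\sum_{i=1}^w\psi(i)$.

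\begin{theorem}[Lower Bound]\label{thm:lb}
There is an absolute constant $\delta_0>0$ with the following property. Let $\delta\le\delta_0$, let $\pi$ be any policy, and put $B=V_\delta(\pi,\psi_0)$. Then
\begin{equation}\label{eq:lb1}
B\gtrsim\min\Big\{T,\ \sqrt{T\log k}+\sqrt{kT\Lambda/N}\Big\},
\end{equation}
and for every decay function $\psi$,
\begin{equation}\label{eq:lb2}
V_\delta(\pi,\psi)\gtrsim\min\big\{T,\ B+\Phi_\psi(T\Lambda)+\Gamma_\psi(kT\Lambda/B)\big\}.
\end{equation}
\end{theorem}

\subsection{Challenge}
The policy may use assignments of any shape, and the DIP must hold for each realized reward function rather than for its mean. We use two constructions. The first hides a bonus that appears only when a whole square receives an arm that otherwise looks inferior. The second charges the policy for boundaries, and exposes it to noise when it avoids them. We begin with two standard tools.

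\begin{lemma}[Change of Measure]\label{lem:com}
If $\delta<\frac1{16}$, $\QQ[\mathcal E]\ge\frac12$ and $\KL(\QQ\|\PP)\le\Lambda/4$, then $\PP[\mathcal E]>\delta$.
\end{lemma}
\begin{proof}
Data processing gives $\KL(\QQ\|\PP)\ge\QQ[\mathcal E]\log(1/\PP[\mathcal E])-\log2$. Hence $\log(1/\PP[\mathcal E])\le\Lambda/2+\log4<\Lambda$.
\end{proof}

\begin{lemma}[Experts Bound]\label{lem:floor}
There is an absolute $\delta_0\in(0,\frac1{16})$ such that $B\gtrsim\min\{T,\sqrt{T\log k}\}$ for all $\delta\le\delta_0$. In particular, $B\gtrsim\sqrt T$.
\end{lemma}
\begin{proof}
Let $p=\min\{T,\lfloor\log_2k\rfloor\}$, and label the arms by vectors $\sigma(a)\in\{\pm1\}^p$ so that every vector is used. Form $p$ blocks of $\lfloor T/p\rfloor$ rounds, and let any remaining rounds have reward $0$. In block $i$, set $Y_{ut}(z)=(1+\sigma_i(z_u)s_t)/2$, where the $s_t$ are independent uniform signs. Then
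\[\Reg=\frac12\sum_{i=1}^p\Big|\sum_{t\in\text{block }i}s_t\Big|-S,\]
where the centered reward $S$ of the policy has $\E S=0$ and $\E S^2\le T/4$. Khintchine's inequality gives $\E\,\Reg\gtrsim\sqrt{pT}$, and Cauchy--Schwarz gives $\E\,\Reg^2\le pT$. By the Paley--Zygmund inequality, $\Reg\ge\frac12\E\,\Reg$ with probability at least an absolute constant. Take $\delta_0$ below this constant.
\end{proof}

For the next two lemmas, fix $\delta\le\delta_0$ and $w\in[n]$, and write $\alpha=\alpha(w)$. Place $m=\lfloor n/w\rfloor^2$ disjoint $w\times w$ squares in $U$, so that $\frac14\le m\alpha\le1$. Units outside these squares always have reward $0$.

\begin{lemma}[Hidden Bonus]\label{lem:bonus}
$V_\delta(\pi,\psi)\gtrsim\min\{T\psi(w-1),\ kT\Lambda\alpha(w)/B\}$.
\end{lemma}
\begin{proof}
Let $g=\min\{\psi(w-1)/8,\ ck\Lambda\alpha/B\}$ for a small absolute $c>0$. We may assume $g>0$. Let the $\xi_{Ct}$ be independent Gaussians with mean $3/8$ and standard deviation $1/16$, one for each square $C$ and round $t$. For $a\in[k]$, let $\PP_a$ be the law under which
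\[Y_{ut}(z)=\clip\big(\xi_{Ct}+g\one(z_u=1)+2g\one(a\neq1,\ z\equiv a\text{ on }C)\big),\qquad u\in C.\]
Under $\PP_1$ there is no interference. Under each $\PP_a$ the $\psi$-DIP holds: the ball $\mathcal B(u,r)$ contains $C$ if $r>w-1$, and $2g\le\psi(r)$ otherwise. Under $\PP_a$, the assignment $a\one$ maximizes every $Y_{ut}$.

Put $O_{Ct}=\xi_{Ct}+2g\one(a\ne1,\ Z_t\equiv a\text{ on }C)$, and let $\mathcal F_t$ be generated by the assignments and these variables up to round $t$. The observed rewards are the same function of them under every $\PP_a$. Call $(C,t)$ \emph{regular} if $O_{Ct}\in[\frac14,\frac12]$. For a regular pair, no clipping occurs under any assignment. Let $R$ be the number of regular pairs, and let
\[M_t=\frac1N\sum_{\text{regular }(C,s),\ s\le t}\#\{u\in C:Z_{us}\ne1\}.\]
Irregular pairs contribute a nonnegative amount to the regret against the best arm. Therefore
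\[\Reg\ge gM_T\ \text{ under }\PP_1,\qquad \Reg\ge g(\alpha R-M_T)\ \text{ under }\PP_a,\ a\ne1 .\]

Let $\mathcal E=\{M_T\le B/g,\ R\ge mT/2\}$. Under $\PP_1$, a pair $(C,t)$ is regular with probability at least $0.95$, given $\mathcal F_{t-1}$ and $Z_t$. So $\PP_1[\mathcal E]\ge1-\delta-0.1\ge\frac12$ by Markov's inequality.

Let $\sigma$ be the first round with $M_t>B/g$, or $T$ if there is none. On $\mathcal E$ we have $\sigma=T$, so $\mathcal E\in\mathcal F_\sigma$. Let $n_a$ count the pairs $(C,t)$ with $t\le\sigma$ and $Z_t\equiv a$ on $C$. Since $\{t\le\sigma\}\in\mathcal F_{t-1}$ and $B\gtrsim1$,
\[0.95\,\alpha\sum_{a\ne1}\E_1n_a\le\E_1M_\sigma\le B/g+1\ls B/g .\]
By the chain rule, some $a\ne1$ therefore satisfies
\[\KL\big(\PP_1|_{\mathcal F_\sigma}\,\big\|\,\PP_a|_{\mathcal F_\sigma}\big)=512g^2\,\E_1n_a\ls\frac{gB}{k\alpha}\le c\Lambda .\]
For small $c$, Lemma~\ref{lem:com} gives $\PP_a[\mathcal E]>\delta$. Hence $V_\delta(\pi,\psi)\ge gT/8-B$. Adding the inequality $V_\delta(\pi,\psi)\ge B$ gives $V_\delta(\pi,\psi)\ge gT/16$.
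\end{proof}

\begin{lemma}[Boundary or Noise]\label{lem:boundary}
$V_\delta(\pi,\psi)\gtrsim\min\{T\bar\psi(w),\ \sqrt{T\Lambda\alpha(w)}\}$.
\end{lemma}
\begin{proof}
Let $\chi(1)=1$ and $\chi(a)=-1$ for $a\ne1$. Let $r_u(z)$ be the distance from $u$ to the nearest unit with a different arm, or $\infty$ if there is none. Under $\PP$, draw independent uniform signs $s_{Ct}$ and set
\[Y_{ut}(z)=\tfrac34+\tfrac14s_{Ct}\chi(z_u)-\tfrac12\psi(r_u(z)),\qquad u\in C.\]
If $z$ and $z'$ agree on $\mathcal B(u,r)$ with $r>0$, then $z_u=z'_u$, and $r_u(z)$ and $r_u(z')$ are either equal or both at least $r$. So the $\psi$-DIP holds. Let $x_{Ct}$ be the average of $\chi(Z_{ut})$ over $C$.

\medskip\noindent{\bf Claim.} The average of $\psi(r_u(Z_t))$ over $C$ is at least $(1-|x_{Ct}|)\bar\psi(w)/4$.

\medskip
To see this, call a row or column of $C$ \emph{mixed} if it contains both signs. If there is an all-plus row and an all-minus row, then all columns are mixed. Otherwise, one of the signs occurs only in mixed rows. Either way, there are at least $(1-|x_{Ct}|)w/2$ parallel mixed lines. Cut a mixed line between two adjacent units of opposite sign. One piece has at least $\lceil w/2\rceil$ units, and its $i$-th unit from the cut has $r_u\le i$. So the line contributes at least $\sum_{i\le\lceil w/2\rceil}\psi(i)\ge w\bar\psi(w)/2$, which proves the claim.

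Let $g=\min\{\bar\psi(w)/2,\sqrt{\Lambda/(4mT)}\}$ and $\zeta_{Ct}=-s_{Ct}\,\mathrm{sign}(x_{Ct})$, with $\mathrm{sign}(0)=1$. Comparing the policy with the average of arms $1$ and $2$, we obtain
\[\Reg\ge\frac\alpha4\sum_{C,t}\big(\zeta_{Ct}|x_{Ct}|+g(1-|x_{Ct}|)\big)=\frac\alpha4(gmT+S),\qquad S=\sum_{C,t}(\zeta_{Ct}-g)|x_{Ct}| .\]
Under $\PP$, the signs $\zeta_{Ct}$ of round $t$ are independent and uniform given the past and $Z_t$. Let $\QQ$ be the law under which they are instead independent with mean $g$, while the policy is unchanged. Then $\KL(\QQ\|\PP)\le mTg^2\le\Lambda/4$. Under $\QQ$, the sum $S$ has mean $0$ and variance at most $mT$, so $\QQ[S\ge-\sqrt{2mT}]\ge\frac12$. Lemma~\ref{lem:com} gives $V_\delta(\pi,\psi)\ge gT/16-\sqrt T$. Since also $V_\delta(\pi,\psi)\ge B\gtrsim\sqrt T$, we get $V_\delta(\pi,\psi)\gtrsim gT$. The lemma follows from $1/m\ge\alpha$.
\end{proof}

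\subsection{Proof of Theorem \ref{thm:lb}}
Lemma~\ref{lem:bonus} with $w=1$ and $\psi=\psi_0$ gives $B\gtrsim\min\{T,kT\Lambda/(NB)\}$. Together with Lemma~\ref{lem:floor}, this is \eqref{eq:lb1}. For \eqref{eq:lb2} we treat the three terms separately. The term $B$ is immediate.

Put $h=kT\Lambda/B$. Let $w$ be the least element of $[n-1]$ with $T\psi(w)\le h\alpha(w)$, or $w=n$ if there is none. Then $\Gamma_\psi(h)\le2h\alpha(w)$, where we use $\ell=\infty$ if $w=n$. If $w=1$, then $T\psi(w-1)=T$. If $w>1$, then $T\psi(w-1)>h\alpha(w-1)\ge h\alpha(w)/4$. In both cases Lemma~\ref{lem:bonus} gives $V_\delta(\pi,\psi)\gtrsim\min\{T,\Gamma_\psi(h)\}$.

Now let $w$ be the least element of $[n-1]$ with $T\bar\psi(w)\le\sqrt{T\Lambda\alpha(w)}$, or $w=n$ if there is none. Then $\Phi_\psi(T\Lambda)\le2\sqrt{T\Lambda\alpha(w)}$. If $w=1$, the required bound follows from \eqref{eq:lb1}. If $w>1$, Lemma~\ref{lem:boundary} at $w-1$ gives $V_\delta(\pi,\psi)\gtrsim\sqrt{T\Lambda\alpha(w-1)}\ge\Phi_\psi(T\Lambda)/4$. \qed

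\section{High Probability Regret Bound}
We return to an arbitrary $U$ that satisfies Assumption~\ref{ass:sep}, and we put
\[B_0=\sqrt{T\log k}+\sqrt{H/N}.\]

\subsection{Background: Cluster Randomization and Regret Balancing}
Clusters of side $\ell$ give the regret a fluctuation of order $\sqrt{H\alpha(\ell)}$ at confidence $1-\delta$. A regret \emph{budget} $b$ therefore determines the largest side $\ell_0$ that we can afford. Data collected at side $\ell_0$ cannot tell us whether this side is large enough. So we also run a learner at each of the sides $2\ell_0,4\ell_0,\dots$, and we double the budget when one of them does markedly better than the policy as a whole.

There are three challenges. First, the larger scales must add no more than $O(b)$ to the fluctuation, so we scatter them as independent patches in space. Second, patches collide, and this must neither bias the estimators nor favor some units over others. Third, against an adversary a learner can beat every fixed arm, and this must not be mistaken for evidence of interference.

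\subsection{Layered Randomized Design}\label{sec:design}
Fix a budget $b\in[B_0,T)$. For $j\ge0$ define
\[\alpha_j=\frac{4^jb^2}H,\qquad
f_j=\begin{cases}1,&j=0,\\4^{-j-2}j^{-3},&j\ge1,\end{cases}\qquad
D_j=\sqrt{\frac{H\alpha_j}{f_j}}=\begin{cases}b,&j=0,\\4^{j+1}j^{3/2}b,&j\ge1.\end{cases}\]
At \emph{level} $j$, these will be the size of a cell, the fraction of cells used, and the statistical error. Let $J$ be the least $j\ge0$ with $\alpha_j\ge1$ or $D_j\ge T$. Since $4\le D_{j+1}/D_j\le16$, we have $D_J\le16T$.

For $0\le j\le J$, let $\ell_j=2^j\lfloor\sqrt{N\alpha_0}\rfloor$ if $\alpha_j<1$, and $\ell_j=\infty$ otherwise. As $N\alpha_0\ge1$, every side $\ell$ satisfies
\begin{equation}\label{eq:sides}
\alpha_0\ge\alpha(\ell)\ \Rightarrow\ \ell_0\ge\ell,\qquad\qquad\alpha_j\ge4\alpha(\ell)\ \Rightarrow\ \ell_j\ge\ell .
\end{equation}

Take nested grids with a common origin. The level-$j$ \emph{cells} are half-open squares of side $\ell_j$; if $\ell_j=\infty$, the whole plane is the only cell. The \emph{halo} $C^+$ of a cell is the $3\times3$ block of cells around it, except that $C^+=C$ at level $0$ and for the whole plane. Keep the finitely many cells whose halos contain a unit. Order them by decreasing level, with ties broken in a fixed way. Given distributions $q_0,\dots,q_J$ on $[k]$, we draw an assignment $Z$ as follows.
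\begin{enumerate}
\item {\bf Mark the Cells:} Mark each level-$j$ cell independently with probability $f_j$.
\item {\bf Draw the Arms:} Each marked level-$j$ cell $C$ draws $A_C\sim q_j$ independently.
\item {\bf Assign the Units:} Each unit receives the arm of the first marked cell whose halo contains it. Such a cell exists because $f_0=1$.
\end{enumerate}
A cell $C$ is \emph{clean} if it is marked and no earlier marked cell has a halo that meets $C^+$. All units in the halo of a clean cell receive its arm. Let $Q_C$ be the probability that $C$ is clean, which is an explicit product. For $S\subseteq\mathbb R^2$ write $\nu(S)=|S\cap U|/N$.

\begin{proposition}[Robustness]\label{prop:design}
The origin can be chosen, depending only on $U$ and $\ell_0$, so that the following hold.
\begin{enumerate}
\item[(a)] Every level-$j$ cell has $\nu(C)\le\alpha_j$ and $Q_C\ge f_j/2$.
\item[(b)] The probability $\rho_j$ that a unit receives its arm from level $j$ is the same for all units, and $\rho_j\le9f_j$.
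\item[(c)] For each $\psi$ there are numbers $\eps_{uj}\ge0$ such that, under the $\psi$-DIP,
\[|Y_{ut}(Z)-Y_{ut}(Z_u\one)|\le\eps_{uj}\]
holds always for $j=0$, and holds for $j\ge1$ whenever the level-$j$ cell of $u$ is clean. The averages $\eps_j=\frac1N\sum_u\eps_{uj}$ satisfy $\eps_0\le8\bar\psi(\ell_0)$ and $\eps_j=\psi(\ell_j)$ for $j\ge1$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:design}.

\subsection{The Estimators and Our Policy}
The policy runs in \emph{epochs}, each with its own budget. Within an epoch we number the rounds from $1$ and draw the design afresh in every round, with distributions $q_{t0},\dots,q_{tJ}$. We work with the observed losses $X_{ut}=1-Y_{ut}(Z_t)$ and their average $X_t=\frac1N\sum_uX_{ut}$. Set
\[\beta_j=\frac{D_j}{kT},\qquad\eta_j=\frac{\log k}{1000D_j},\qquad\tau_j=D_j\big(1+\log(j+1)\big).\]

\begin{definition}[Level-$j$ Estimators]
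Let $C$ be the level-$j$ cell of $u$, and let $W_{utj}=\one(C\text{ is clean in round }t)/Q_C$. Define
\[\widehat y_{tj}(a)=\frac1N\sum_{u\in U}W_{utj}\,\frac{\one(Z_{ut}=a)}{q_{tj}(a)+\beta_j}\,X_{ut},\qquad\qquad G_{tj}=\frac1N\sum_{u\in U}W_{utj}X_{ut}.\]
\end{definition}
The first is a variant of the HT-IX estimator of \citet{jia2025} for the loss of arm $a$. The second estimates the loss of the mixture $q_{tj}$.

\emph{Learner $j$} runs exponential weights over at most $k+1$ experts, where an expert $\xi$ recommends a distribution $\xi_t$ on $[k]$ in each round. There is one expert for each arm, recommending that arm. If $j<J$, a further expert recommends $q_{t,j+1}$; this is the linking device of \citet{pacchiano2022}. For $j=J,\dots,0$ in turn, we compute
\begin{equation}\label{eq:weights}
p_{tj}(\xi)\propto\exp\Big(-\eta_j\sum_{s<t}\ip{\xi_s}{\widehat y_{sj}}\Big),\qquad q_{tj}=\sum_\xi p_{tj}(\xi)\,\xi_t .
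\end{equation}
For $1\le j\le J$, the \emph{test statistic} is
\[S_{tj}=\sum_{s\le t}\Big(X_s-\sum_{i=0}^J\rho_i\,G_{s,i\vee j}\Big),\qquad i\vee j=\max\{i,j\}.\]
It compares the realized loss with an estimate that uses only levels $j$ and above. The share of a level $i>j$ is compared with $G_{si}$ rather than $G_{sj}$, since learner $i$ is not required to keep up with learner $j$. Algorithm~\ref{alg} states the policy. The absolute constant $K\ge1$ is fixed in Lemma~\ref{lem:adequate}.

\begin{algorithm}[h]
\caption{Layered EXP-IX Policy $\pi_B$}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\delta\in(0,\frac12]$ and $B\ge B_0$. The policy stops after $T$ rounds in total.
\FOR{$b=B,2B,4B,\dots$}
\STATE If $b\ge T$, give arm $1$ to all units in all remaining rounds
\STATE Build the design for budget $b$ and start new learners $0,\dots,J$
\FOR{$t=1,2,\dots$}
\STATE Compute $q_{tJ},\dots,q_{t0}$ by \eqref{eq:weights} and draw $Z_t$ from the design
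\STATE Observe the rewards and compute all $\widehat y_{tj}$ and $G_{tj}$
\STATE If $S_{tj}>K\tau_j$ for some $1\le j\le J$, end the epoch
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A High-Probability Regret Bound}
\begin{theorem}[Upper Bound]\label{thm:main}
Let $\delta\in(0,\frac12]$ and $B\ge B_0$. For every decay function $\psi$ and every instance with the $\psi$-DIP, the policy $\pi_B$ satisfies, with probability at least $1-\delta$,
\[\Reg\ \ls\ B+\Phi_\psi(H)+\Gamma\log^2\Big(e+\frac\Gamma B\Big),\qquad\text{where }\ \Gamma=\Gamma_\psi(H/B).\]
\end{theorem}
The proof needs only that the reward functions of round $t$ are fixed before $Z_t$ is drawn, so it also covers adaptive adversaries. Taking $\ell=\infty$ shows that $\Gamma/B\le H/B^2\ls kL$. The logarithmic factor is therefore $O(\log^2(kL))$, whatever $N$ and $T$ are.

\begin{corollary}[Optimality]\label{cor:complete}
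Let $U=[n]^2$ and $\delta\le\min\{\delta_0,1/k\}$. For every policy $\pi$ there is a $B\ge B_0$ such that
\[V_\delta(\pi_B,\psi)\ls\Big(\sqrt k+\big(\log\log\tfrac1\delta\big)^2\Big)\,V_\delta(\pi,\psi)\qquad\text{for all }\psi .\]
\end{corollary}
\begin{proof}
Normalize $\psi$ as in Section~\ref{sec:lb}. Let $B'=V_\delta(\pi,\psi_0)$ and $B=\max\{B_0,B'\}$. Since $L\le2\Lambda$, inequality \eqref{eq:lb1} gives $\min\{T,B\}\ls B'$. For the same reason, $\Phi_\psi(H)\le\sqrt{2k}\,\Phi_\psi(T\Lambda)$ and $\Gamma_\psi(H/B)\le2\Gamma_\psi(kT\Lambda/B')$. Now compare Theorem~\ref{thm:main} with \eqref{eq:lb2}, using $\Reg\le T$ and $\log^2(kL)\ls\sqrt k+\log^2\Lambda$.
\end{proof}

If $\bar\psi(\ell)=O(\psi(\ell))$, as for a power law with exponent below one, then $\Phi_\psi(H)=O(B+\Gamma_\psi(H/B))$ by the AM--GM inequality. For such $\psi$ the factor in the corollary improves to $O(\log^2(kL))$, so the bounds also match in $k$ up to logarithms.

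\subsection{Implications of Theorem \ref{thm:main}}
We first take $B=B_0$, which leaves nothing to tune. Write $x=\sqrt{H/N}$.

\begin{corollary}[One Policy for All Settings]\label{cor:three}
With probability at least $1-\delta$, the regret of $\pi_{B_0}$ is at most a constant times the middle column below. In the second row $\kappa\ge1$ is an integer and $\kappa x\le\sqrt T$. In the third row $x\le\sqrt T$, and the constant depends on $\psi$.
\begin{center}\normalfont
\begin{tabular}{lll}
\toprule
Interference & $\pi_{B_0}$, not told $\psi$ & \citet{jia2025}, tuned\\
\midrule
none & $\sqrt{T\log k}+x$ & $\sqrt{kT\log k}+x$\\
$\psi(r)=\one(r<\kappa)$ & $\sqrt{T\log k}+\sqrt T\,(\kappa x)^{1/2}$ & $\sqrt{kT\log k}+\sqrt T\,\kappa x$\\
$\psi(r)=O(r^{-c})$, $c>1$ & $\sqrt{T\log k}+\sqrt T\,x^{2/3}\log^2(e+x)$ & $\sqrt{kT\log k}+\sqrt T\,x$\\
arbitrary & $\sqrt T\,kL\log^2(kL)$ & not covered\\
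\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
For the first row take $\ell=1$ in both rates, and for the last row take $\ell=\infty$. In the other two rows, $\sqrt T\ls B_0\ls\sqrt{T\log k}$.

In the second row, $\bar\psi(\ell)\le\kappa/\ell$. Choosing $\ell=\lceil\sqrt{T\kappa/x}\rceil$ gives $\Phi_\psi(H)\ls\sqrt{T\kappa x}+x$. Choosing $\ell=\kappa$ gives $\Gamma\le\kappa^2x^2/B_0\ls B_0$.

In the third row, $\bar\psi(\ell)=O(1/\ell)$, so in the same way $\Phi_\psi(H)=O(\sqrt{Tx})=O(\sqrt T(1+x^{2/3}))$. Put $y=x^2T^{-3/2}\le1$. Since $\psi(\ell)=O(1/\ell)$, choosing $\ell=\lceil y^{-1/3}\rceil$ gives $\Gamma=O(Ty^{1/3})=O(\sqrt Tx^{2/3})$.
\end{proof}

The bounds stated in the three corollaries of \citet{jia2025} are at least of the order shown in the last column. Here we use $\Lambda\log k\gtrsim L$ and, in the third row, that their design has at most $N/T$ clusters. When our side conditions fail, their bounds are of order at least $T$.

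If $\psi$ is known, the term $\Gamma$ disappears.

\begin{corollary}[Known Decay]\label{cor:known}
With $B=B_0+\Phi_\psi(H)$, we have, for every integer $\ell\ge1$ and all $r,\beta>0$,
\[V_\delta(\pi_B,\psi)\ls\sqrt{T\log k}+\Phi_\psi(H)\le\sqrt{T\log k}+\frac{\ell^2L}{\beta N}+\beta kT+\frac{rT}\ell+T\psi(r).\]
In the setting of Theorem~\ref{thm:lb} with $k$ fixed, the minimax VaR is $\Theta(\min\{T,\sqrt T+\Phi_\psi(T\Lambda)\})$.
\end{corollary}
\begin{proof}
The side $\ell$ that attains $\Phi_\psi(H)$ has $\sqrt{H\alpha(\ell)}\le B$, so $\Gamma_\psi(H/B)\le\Phi_\psi(H)\le B$. Also $\sqrt{H/N}\le\Phi_\psi(H)$. This gives the first inequality. The second follows from $\bar\psi(\ell)\le r/\ell+\psi(r)$ and AM--GM. The matching lower bound is Theorem~\ref{thm:lb}.
\end{proof}

\begin{remark}[Two discrepancies]
The general bound printed in \citet{jia2025} is
\[\frac{\log k}\eta+\eta kT+\Big(\frac1\beta+\eta kT\Big)\frac{\ell^2\Lambda}N+\beta kT+\frac{rT}\ell+\frac{\eta kT}\beta\psi(r)^2+\frac{T\psi(r)}{\beta\ell^2}.\]
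Its last two terms can be smaller than our $T\psi(r)$, but the bound cannot hold for all parameters. Take $k=2$, $\psi\equiv1$, $N=T^4$, $\delta=e^{-T}$, $r=1$, $\ell=T$, $\beta=T^{-1/3}$ and $\eta=T^{-2/3}$. The display is then $O(T^{2/3})$, while Theorem~\ref{thm:lb} gives $\Omega(T)$. This is why we compare with their corollaries. Also, their $\Omega(\sqrt{kT})$ bound on the expected regret is proved for $k=2$. The first row of Corollary~\ref{cor:three}, with $\delta=1/T$, shows that it does not extend to large $k$ uniformly in $N$. Our proofs use neither statement.
\end{remark}

\subsection{Discussion: When Is Adaptation Free?}
Consider the regime used for illustration by \citet{jia2025}, namely $N=T$ and $\delta=e^{-T}$, on the grid with $k=2$. Let $\psi(r)=\lceil r\rceil^{-c}$ for $r>0$, and put $c'=\min\{c,1\}$. Suppose that a policy has VaR of order $T^p$ without interference, where $\frac12\le p\le1$. Evaluating the two rates shows that its best possible VaR under $\psi$ is, up to logarithmic factors,
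\[T^{\max\left\{p,\ \ 1-\frac{c'}{2+2c'},\ \ 1-\frac{pc}{2+c}\right\}} .\]
A single $\pi_B$ attains this for all $c$. The middle exponent is the minimax rate for known $\psi$.

Take $p=\frac12$, the optimal value without interference. For $c\ge2$ the third exponent is at most $\frac34$, so adaptation is free up to logarithms. For every $c<2$ the third exponent is strictly the largest, so adaptation costs a power of $T$. At $c=1$, for example, the rate rises from $T^{3/4}$ to $T^{5/6}$.

The price is also visible at moderate confidence. A policy with VaR $O(\sqrt T)$ without interference has VaR $\Omega(\min\{T,\sqrt T\Lambda\})$ under arbitrary interference, where a switchback policy achieves $O(\sqrt{T\Lambda})$.

\section{Proof of Theorem \ref{thm:main}}
Until Section~\ref{sec:final} we fix an epoch with budget $b<T$ and condition on everything before it. Define the losses of the fixed arms by
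\[y_{ut}(a)=1-Y_{ut}(a\one),\qquad y_t=\frac1N\sum_uy_{ut}.\]
The \emph{regret of the epoch} is $\max_a\sum_t(X_t-y_t(a))$, where the sum runs over its rounds. The total regret is at most the sum of the regrets of the epochs.

Put $\lambda_j=L/(1000D_j)$ and $v_j=\alpha_j/f_j=D_j^2/H$. From $4^Jb\le D_J\le16T$ and $k\ge2$ we get
\begin{equation}\label{eq:lambda}
\lambda_jv_j=\frac{\beta_j}{1000}\le\frac8{1000},\qquad\qquad\lambda_j\alpha_J\le\lambda_0\alpha_J=\frac{4^Jb}{1000kT}\le\frac8{1000}.
\end{equation}
We have $\tau_0=b$ and $\tau_{j+1}\ge4\tau_j$. Also $\rho_j\tau_j\le9f_j\tau_j=\frac94bj^{-3/2}(1+\log(j+1))$ for $j\ge1$, which is summable. Hence
\begin{equation}\label{eq:tau}
\sum_{i\le j}\tau_i\ls\tau_j,\qquad\qquad\sum_i\rho_i\tau_i\ls b,\qquad\qquad\sum_i\rho_i\tau_{i\vee j}\ls\tau_j .
\end{equation}

\subsection{Bounding the Fluctuations in One Round}
In this subsection we fix a round, condition on the past, and drop the index $t$.

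\begin{lemma}[Concentration of the Design]\label{lem:sampling}
Fix vectors $x_u\in[0,1]^k$ with average $\bar x$. Consider either
\begin{enumerate}
\item[(i)] $F=\frac1N\sum_uW_{uj}\,x_u(Z_u)$ for some level $j$, or
\item[(ii)] $F=\frac1N\sum_ux_u(Z_u)$, in which case we set $j=0$.
\end{enumerate}
Then $\E F=\ip{q_j}{\bar x}$ in case (i), $\E F=\sum_i\rho_i\ip{q_i}{\bar x}$ in case (ii), and in both cases
\[\E\exp\big(\pm\lambda_j(F-\E F)\big)\le\exp(6\lambda_j\beta_j).\]
\end{lemma}
\begin{proof}
The means follow from the definition of $Q_C$ and Proposition~\ref{prop:design}(b).

Let the \emph{state} of a cell record whether it is marked and, if so, its arm. The states are independent. Reveal them in the order of the cells, and consider the Doob martingale of $F$. For a level-$i$ cell $C$, let $C^{++}$ be the $5\times5$ block of level-$i$ cells around it, or the plane if $\ell_i=\infty$. Fix the states before $C$. We claim that, as the state of $C$ varies, the conditional expectation of $F$ varies by at most
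\[\Delta_C=2\nu(C^{++})+\one(i=j)\,\frac{2\nu(C)}{f_j}.\]

In case (ii) this is clear, since the state of $C$ affects only the units in $C^+$. In case (i), $F$ is the sum over level-$j$ cells $C'$ of
\[F_{C'}=\frac{\one(C'\text{ is clean})}{Q_{C'}}\cdot\frac1N\sum_{u\in C'}x_u(A_{C'}).\]
If $C'=C$, this term lies in $[0,2\nu(C)/f_j]$. Any other term depends on the state of $C$ only if $C'$ comes after $C$ and their halos meet. Then $C'\subseteq C^{++}$. Moreover, the mark of $C'$ is still hidden, so the conditional expectation of $F_{C'}$ lies between $0$ and $f_j\nu(C')/Q_{C'}\le2\nu(C')$. Summing over these disjoint cells proves the claim.

The martingale increment at $C$ is thus at most $\Delta_C$ in absolute value. Its conditional variance is at most $f_i\Delta_C^2$, because $C$ is in the single state ``unmarked'' with probability $1-f_i$. We have $\nu(C^{++})\le25\alpha_i$, and these masses sum to at most $25$ over level $i$. Since $\sum_if_i\alpha_i\le1.1\alpha_0\le1.1v_j$, it follows that
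\[\sum_i\ \sum_{C\text{ of level }i}f_i\Delta_C^2\le5000\sum_if_i\alpha_i+8v_j\le6000v_j .\]
By \eqref{eq:lambda}, $\lambda_j\Delta_C\le50\lambda_j\alpha_J+2\lambda_jv_j\le1$. Applying $e^z\le1+z+z^2$, valid for $|z|\le1$, to each increment bounds the exponential moment by $\exp(6000\lambda_j^2v_j)=\exp(6\lambda_j\beta_j)$.
\end{proof}

For a given level $j$, put $y_u^\pm(a)=\clip(y_u(a)\pm\eps_{uj})$. By Proposition~\ref{prop:design}(c),
\begin{equation}\label{eq:sandwich}
y_u^-(Z_u)\le X_u\le y_u^+(Z_u)\qquad\text{if }j=0\text{ or }W_{uj}>0 .
\end{equation}

\begin{lemma}[Moments of the Estimator]\label{lem:ix}
Fix a level $j$ and drop it from the notation. There is a vector $\widetilde y\in[0,1]^k$, determined by the past and the instance, such that $\ip q{\widetilde y}\ge\ip qy-\eps-2k\beta$ and such that every distribution $\xi$ on $[k]$ satisfies
\[\E\,e^{\lambda\ip\xi{\widehat y}}\le e^{\lambda(\ip\xi y+\eps+6\beta)},\qquad\qquad\E\,e^{-\lambda\ip\xi{\widehat y}}\le e^{-\lambda(\ip\xi{\widetilde y}-6\beta)} .\]
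\end{lemma}
\begin{proof}
For a level-$j$ cell $C$, let $z_C^\pm(a)=\frac{\lambda\xi(a)}{NQ_C}\sum_{u\in C}y_u^\pm(a)$. Then $0\le z_C^\pm(a)\le2\lambda v_j\le\beta$. By \eqref{eq:sandwich},
\[\sum_{C\text{ clean}}\frac{z_C^-(A_C)}{q(A_C)+\beta}\ \le\ \lambda\ip\xi{\widehat y}\ \le\ \sum_{C\text{ clean}}\frac{z_C^+(A_C)}{q(A_C)+\beta}.\]
Given all the marks, the arms $A_C$ are independent with law $q$, and $q$ has full support. For $p>0$ and $0\le z\le\beta$ we have
\[p\,e^{z/(p+\beta)}\le p+z,\qquad\qquad p\,e^{-z/(p+\beta)}\le p-\frac p{p+2\beta}\,z .\]
The first inequality, due to \citet{neu2015}, follows from $\frac z{p+\beta}\le\frac z{p+z}\le\log(1+\frac zp)$. The second follows from $1-e^{-s}\ge\frac s{1+s}$. Apply them with $p=q(a)$, sum over $a$, use $1+s\le e^s$, and multiply over the clean cells. With $\widetilde y_u(a)=\frac{q(a)}{q(a)+2\beta}y_u^-(a)$, this gives
\begin{align*}
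\E\big[e^{\lambda\ip\xi{\widehat y}}\mid\text{marks}\big]&\le\exp\Big(\frac\lambda N\sum_uW_u\ip\xi{y_u^+}\Big),\\
\E\big[e^{-\lambda\ip\xi{\widehat y}}\mid\text{marks}\big]&\le\exp\Big(-\frac\lambda N\sum_uW_u\ip\xi{\widetilde y_u}\Big).
\end{align*}
Let $\widetilde y=\frac1N\sum_u\widetilde y_u$. Both moment bounds now follow from Lemma~\ref{lem:sampling}(i), applied to vectors $x_u$ that are constant across arms. Finally,
\[\ip q{\widetilde y}\ge\ip qy-\eps-\sum_aq(a)\frac{2\beta}{q(a)+2\beta}\ge\ip qy-\eps-2k\beta.\qedhere\]
\end{proof}

\subsection{Bounding the Regret of Each Learner}
Let $P_{tj}=\sum_{s\le t}\ip{q_{sj}}{y_s}$. This is the loss of learner $j$, measured by the losses of the fixed arms.

\begin{lemma}[Good Event]\label{lem:good}
There is an absolute constant $K_0$, not depending on $K$, with the following property. For each $\theta\ge0$, with probability at least $1-\delta e^{-\theta}/4$, the following hold for all rounds $t$ of the epoch, all levels $j$ and all experts $\xi$ of learner $j$:
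\begin{align}
P_{tj}-\sum_{s\le t}\ip{\xi_s}{y_s}&\le2t\eps_j+K_0(1+\theta)\tau_j,\label{eq:E1}\\
\Big|\sum_{s\le t}G_{sj}-P_{tj}\Big|&\le t\eps_j+K_0(1+\theta)\tau_j,\label{eq:E2}\\
\sum_{s\le t}X_s-\sum_i\rho_iP_{ti}&\le t\eps_0+K_0(1+\theta)b.\label{eq:E3}
\end{align}
\end{lemma}
\begin{proof}
Write $\E_s$ for the expectation given the rounds before $s$. We use Ville's inequality in the following form. If an adapted sequence satisfies $\E_se^{\lambda_j\Xi_s}\le1$, then with probability at least $1-e^{-\gamma}$ all partial sums of the $\Xi_s$ are at most $\gamma/\lambda_j$. We apply it at most $k+5$ times at level $j$, each time with
\[\gamma=\gamma_j=\theta+\log\big(8(k+5)(j+1)^2/\delta\big).\]
The failure probabilities sum to at most $\delta e^{-\theta}/4$, and $\gamma_j/\lambda_j\ls(1+\theta)\tau_j$.

For \eqref{eq:E2} and \eqref{eq:E3}, bound $X_{us}$ by \eqref{eq:sandwich} and apply Lemma~\ref{lem:sampling} with $x_u=y_{us}^\pm$. The total deviation is at most $t\eps_j+6\beta_jT+\gamma_j/\lambda_j$, and $6\beta_jT\le3D_j$.

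For \eqref{eq:E1}, drop the index $j$ and define the \emph{mix loss}
\[\mu_s=-\frac1\eta\log\sum_\xi p_s(\xi)\,e^{-\eta\ip{\xi_s}{\widehat y_s}} .\]
By \eqref{eq:weights} the sum of the $\mu_s$ telescopes, so every expert satisfies
\begin{equation}\label{eq:telescope}
\sum_{s\le t}\mu_s\le\sum_{s\le t}\ip{\xi_s}{\widehat y_s}+\frac{\log(k+1)}\eta .
\end{equation}
We bound the lower tail of $\mu_s$ directly, which avoids squaring the estimator. Since $\lambda/\eta=L/\log k\ge1$, Minkowski's inequality with exponent $\lambda/\eta$ applies. Following it with Lemma~\ref{lem:ix} and then Hoeffding's lemma for the distribution $p_s$, we get
\begin{align*}
\big(\E_se^{-\lambda\mu_s}\big)^{\eta/\lambda}
&\le\sum_\xi p_s(\xi)\Big(\E_se^{-\lambda\ip{\xi_s}{\widehat y_s}}\Big)^{\eta/\lambda}\\
&\le e^{6\eta\beta}\sum_\xi p_s(\xi)\,e^{-\eta\ip{\xi_s}{\widetilde y_s}}
\ \le\ \exp\Big(-\eta\ip{q_s}{\widetilde y_s}+6\eta\beta+\frac{\eta^2}8\Big).
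\end{align*}
Apply Ville's inequality once to this bound, and once per expert to the first moment bound of Lemma~\ref{lem:ix}. For all $t$, this yields
\begin{align*}
P_t-\sum_{s\le t}\mu_s&\le t\Big(\eps+(2k+6)\beta+\frac\eta8\Big)+\frac\gamma\lambda,\\
\sum_{s\le t}\ip{\xi_s}{\widehat y_s-y_s}&\le t(\eps+6\beta)+\frac\gamma\lambda .
\end{align*}
Add these to \eqref{eq:telescope}. We have $k\beta T=D_j$ and $\log(k+1)/\eta\le2000D_j$. Also $\eta T\le D_j$, because $D_j^2\ge b^2\ge T\log k$. This proves \eqref{eq:E1}.
\end{proof}

\subsection{Bounding the Regret of an Epoch}
Call the budget $b$ \emph{adequate} if $T\bar\psi(\ell_0)\le b$. This property is deterministic.

\begin{lemma}[Adequate Budgets]\label{lem:adequate}
Let $K$ be a large enough absolute constant. If $b$ is adequate and the event of Lemma~\ref{lem:good} holds with $\theta=0$, then no test ends the epoch, and its regret is $O(b)$.
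\end{lemma}
\begin{proof}
Since $\psi(\ell_j)\le\bar\psi(\ell_0)$, we have $T\eps_j\le8b$ for all $j$. So the right sides of \eqref{eq:E1} and \eqref{eq:E2} are $O(\tau_j)$, and that of \eqref{eq:E3} is $O(b)$.

Applying \eqref{eq:E1} to the linking expert gives $P_{ti}-P_{t,i+1}\le O(\tau_i)$. By \eqref{eq:tau}, $P_{ti}-P_{tj}\le O(\tau_j)$ for all $i<j$. Now decompose
\[S_{tj}=\Big(\sum_{s\le t}X_s-\sum_i\rho_iP_{ti}\Big)+\sum_{i<j}\rho_i(P_{ti}-P_{tj})+\sum_i\rho_i\Big(P_{t,i\vee j}-\sum_{s\le t}G_{s,i\vee j}\Big).\]
The first term is at most $O(b)$ by \eqref{eq:E3}. The second is at most $O(\tau_j)$, as just shown. The third is at most $O(\tau_j)$ by \eqref{eq:E2} and \eqref{eq:tau}. None of these constants involves $K$, so we may fix $K$ such that $S_{tj}\le K\tau_j$ for all $t$ and $j$.

Finally, \eqref{eq:E3} and \eqref{eq:E1} give, for every arm $a$,
\[\sum_{s\le t}\big(X_s-y_s(a)\big)\le O(b)+\sum_i\rho_i\Big(P_{ti}-\sum_{s\le t}y_s(a)\Big)\ls b+\sum_i\rho_i\tau_i\ls b.\qedhere\]
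\end{proof}

\begin{lemma}[Inadequate Budgets]\label{lem:inadequate}
Suppose that $b$ is not adequate, that the event of Lemma~\ref{lem:good} holds, and that the epoch lasts $t$ rounds. Let $\ell\in\{1,2,\dots\}\cup\{\infty\}$ and $z=H\alpha(\ell)/b^2$. Then the regret of the epoch is at most
\[3t\psi(\ell)+O(1+\theta)\cdot\big(b+bz\log^2(e+z)\big).\]
\end{lemma}
\begin{proof}
Since $b$ is not adequate, $\ell_0$ is finite. Together with $b<T$, this gives $J\ge1$. Let $j^*$ be the least $j\ge1$ with $\alpha_j\ge4\alpha(\ell)$. Then $4^{j^*}\le4+16z$, so
\[\tau_{j^*}\ls4^{j^*}(j^*)^2\,b\ls b+bz\log^2(e+z).\]
It suffices to bound the regret by $3t\psi(\ell)+O((1+\theta)\tau_j)$ for $j=\min\{j^*,J\}$. This is trivial if $D_j\ge T$. Otherwise $j=j^*$ or $\ell_j=\infty$, and in both cases $\ell_j\ge\ell$ by \eqref{eq:sides}.

Fix an arm $a$. For $i\ge j$ we have $\eps_i\le\psi(\ell)$, so \eqref{eq:E1} and \eqref{eq:E2} give
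\[\sum_{s<t}\big(G_{si}-y_s(a)\big)\le3t\psi(\ell)+2K_0(1+\theta)\tau_i .\]
The epoch did not end before round $t$, so $S_{t-1,j}\le K\tau_j$. Therefore
\[\sum_{s<t}\big(X_s-y_s(a)\big)\le K\tau_j+3t\psi(\ell)+2K_0(1+\theta)\sum_i\rho_i\tau_{i\vee j}.\]
The last sum is $O(\tau_j)$ by \eqref{eq:tau}, and round $t$ adds at most $1\ls b$.
\end{proof}

\subsection{Completing the Proof}\label{sec:final}
Epoch $r=0,1,\dots$ has budget $2^rB$. Let $R$ be the least $r$ for which this budget is adequate or at least $T$.

Any budget $b<T$ with $b\ge\Phi_\psi(H)$ is adequate. Indeed, if $\ell$ attains $\Phi_\psi(H)$, then $\alpha_0=b^2/H\ge\alpha(\ell)$. So $\ell_0\ge\ell$ by \eqref{eq:sides}, and $T\bar\psi(\ell_0)\le T\bar\psi(\ell)\le b$. It follows that
\[2^RB\le B+2\Phi_\psi(H).\]

Apply Lemma~\ref{lem:good} with $\theta_r=\min\{r,R-r\}$ to each epoch $r\le R$ that is started and has budget below $T$. The total failure probability is at most $\frac\delta4\cdot2\sum_{i\ge0}e^{-i}\le\delta$. Suppose that no failure occurs.

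If epoch $R$ is started, it lasts until the horizon and has regret $O(2^RB)$. This follows from Lemma~\ref{lem:adequate} when $2^RB<T$, and is trivial otherwise.

For $r<R$, apply Lemma~\ref{lem:inadequate} with the side $\ell$ that attains $\Gamma=\Gamma_\psi(H/B)$. This side has $T\psi(\ell)\le\Gamma$ and $H\alpha(\ell)\le B\Gamma$. In epoch $r$ we thus have $bz\le2^{-r}\Gamma$ and $z\le\Gamma/B$. The epoch lengths sum to at most $T$, so
\begin{align*}
\Reg&\ls T\psi(\ell)+\sum_{r\le R}(1+R-r)\,2^rB+\sum_{r<R}(1+r)\,2^{-r}\,\Gamma\log^2\Big(e+\frac\Gamma B\Big)\\
&\ls B+\Phi_\psi(H)+\Gamma\log^2\Big(e+\frac\Gamma B\Big).
\end{align*}
This proves Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2024)]{agarwal2024} A.~Agarwal, A.~Agarwal, L.~Masoero, and J.~Whitehouse. Multi-armed bandits with network interference. arXiv:2405.18621, 2024.
\bibitem[Auer et~al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
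\bibitem[Gerchinovitz and Lattimore(2016)]{gerchinovitz2016} S.~Gerchinovitz and T.~Lattimore. Refined lower bounds for adversarial bandits. In \emph{NeurIPS}, 2016. arXiv:1605.07416.
\bibitem[Gleich et~al.(2026)]{gleich2026} A.~Gleich, E.~Laber, and A.~Volfovsky. Adaptive policy learning under unknown network interference. arXiv:2605.11191, 2026.
\bibitem[Hadiji(2019)]{hadiji2019} H.~Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. In \emph{NeurIPS}, 2019. arXiv:1905.10221.
\bibitem[Jamshidi et~al.(2026)]{jamshidi2026} F.~Jamshidi, M.~Shahverdikondori, and N.~Kiyavash. Graph-dependent regret bounds in multi-armed bandits with interference. In \emph{UAI}, PMLR 337:2442--2460, 2026.
\bibitem[Jia et~al.(2025)]{jia2025} S.~Jia, P.~I. Frazier, and N.~Kallus. Multi-armed bandits with interference: Bridging causal inference and adversarial bandits. In \emph{ICML}, PMLR 267:27271--27291, 2025. arXiv:2402.01845.
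\bibitem[Koc\'ak et~al.(2014)]{kocak2014} T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NeurIPS}, 2014.
\bibitem[Lattimore(2015)]{lattimore2015} T.~Lattimore. The Pareto regret frontier for bandits. In \emph{NeurIPS}, 2015. arXiv:1511.00048.
\bibitem[Leung(2022)]{leung2022} M.~P. Leung. Rate-optimal cluster-randomized designs for spatial interference. \emph{Annals of Statistics}, 50(5), 2022.
\bibitem[Locatelli and Carpentier(2018)]{locatelli2018} A.~Locatelli and A.~Carpentier. Adaptivity to smoothness in $\mathcal X$-armed bandits. In \emph{COLT}, 2018.
\bibitem[Neu(2015)]{neu2015} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.
\bibitem[Pacchiano et~al.(2022)]{pacchiano2022} A.~Pacchiano, C.~Dann, and C.~Gentile. Best of both worlds model selection. In \emph{NeurIPS}, 2022. arXiv:2206.14912.
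\bibitem[Saveski et~al.(2017)]{saveski2017} M.~Saveski, J.~Pouget-Abadie, G.~Saint-Jacques, W.~Duan, S.~Ghosh, Y.~Xu, and E.~M. Airoldi. Detecting network effects: Randomizing over randomized experiments. In \emph{KDD}, 2017.
\bibitem[Seldin et~al.(2013)]{seldin2013} Y.~Seldin, P.~Bartlett, and K.~Crammer. Advice-efficient prediction with expert advice. arXiv:1304.3708, 2013.
\bibitem[Ugander and Yin(2023)]{ugander2023} J.~Ugander and H.~Yin. Randomized graph cluster randomization. \emph{Journal of Causal Inference}, 11(1), 2023.
\bibitem[Wang et~al.(2025)]{wang2025} Z.~Wang, H.~Hong, C.~Li, H.~Li, Z.~Zhang, and H.~Wang. Design-based bandits under network interference: Trade-off between regret and statistical inference. In \emph{NeurIPS}, 2025. arXiv:2510.07646.
\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:design}}\label{app:design}
{\bf Part (a).} A half-open unit square contains at most one unit. So a finite level-$j$ cell has $\nu(C)\le\ell_j^2/N\le\alpha_j$. If $\ell_j=\infty$, then $\alpha_j\ge1$.

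An earlier cell whose halo meets $C^+$ has level $i\ge\max\{j,1\}$, because level-$0$ halos are disjoint. It lies in the $5\times5$ block around the level-$i$ cell that contains $C$. So there are at most $25$ such cells per level. Since $\sum_{i\ge1}f_i<\frac1{50}$, a union bound gives $Q_C\ge f_j/2$.

\medskip\noindent{\bf Part (b).} Every unit lies in exactly $n_j$ halos of level $j$, where $n_j=1$ if $j=0$ or $\ell_j=\infty$, and $n_j=9$ otherwise. Hence
\[\rho_j=\big(1-(1-f_j)^{n_j}\big)\prod_{i=j+1}^J(1-f_i)^{n_i}\le9f_j .\]

\medskip\noindent{\bf Part (c).} Let $j\ge1$, and suppose that the level-$j$ cell $C$ of $u$ is clean. Then $Z$ is constant on $U\cap C^+$, which contains $\mathcal B(u,\ell_j)$. So we may take $\eps_{uj}=\psi(\ell_j)$, which is $0$ when $\ell_j=\infty$. Likewise, take $\eps_{u0}=0$ if $\ell_0=\infty$.

Now let $\ell_0$ be finite. Every halo is a union of level-$0$ cells, so $Z$ is constant on each such cell. We may therefore take $\eps_{u0}=\psi(d_u)$, where $d_u$ is the distance from $u$ to the lines of the level-$0$ grid. It remains to choose the origin, for which we use the covering argument behind the Hardy--Littlewood maximal inequality.

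Reduce one coordinate of a uniformly random unit modulo $\ell_0$. This gives a probability measure $\omega$ on a circle of length $\ell_0$. Call a point \emph{bad} if it is the center of an open arc $I$ with $\omega(I)>2|I|/\ell_0$. Suppose that all points are bad. By compactness, there is a minimal finite cover of the circle by such arcs. Among three arcs with a common point, one lies in the union of the other two. So each point is covered at most twice, and
\[2\ge\sum_I\omega(I)>\frac2{\ell_0}\sum_I|I|\ge2,\]
a contradiction.

Choose each coordinate of the origin at a point that is not bad. For every $r>0$, the fraction of units with $d_u<r$ is then at most $8r/\ell_0$. So for a uniformly random unit, $d_u$ stochastically dominates the uniform distribution on $[0,\ell_0/8]$. As $\psi$ is non-increasing,
\[\eps_0\le\frac8{\ell_0}\int_0^{\ell_0/8}\psi(r)\,dr\le8\bar\psi(\ell_0).\]
The choice of origin did not involve $\psi$. \qed
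\end{document}
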